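# A direct proof of the LMI conditions for separable controlled invariant sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nilsson and Ozay gave linear matrix inequalities (LMIs) whose feasibility guarantees that coupled discrete-time linear subsystems, with polyhedral constraints and symmetric bounded disturbances, admit local robustly controlled invariant sets. Their proof passes through the S-procedure, three slack variable lemmas and several congruence transformations. We prove the same theorem by evaluating each LMI at one explicit vector, without auxiliary lemmas or Schur complements. As a separate by-product, which uses the projection lemma, we show that the three invariance LMIs attached to each pair of bounding hyperplanes can be replaced by a single equivalent LMI with six fewer matrix variables.

## I. Introduction

Invariant sets are a standard certificate of safety for constrained control systems [1]. In a network of coupled subsystems, an invariant set is most useful when it is *separable*, that is, a product of one set per subsystem. Each local controller can then be designed on its own, under the sole assumption that the other subsystems stay in their sets.

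Nilsson and Ozay [2, Theorem 1] gave sufficient LMI conditions for a product of symmetric polytopes to be invariant under local linear feedback, extending the slack variable method of Tahir and Jaimoukha [3]. Their proof follows the route by which the conditions are constructed. The S-procedure produces a nonlinear matrix inequality, and a first lemma splits it in two. After rescaling and congruence transformations, two more lemmas introduce slack variables, one of which is finally restricted to make the result linear.

Later work obtains other conditions for polytopic invariance, for uncertain systems [4], [5], from data [6], or compositionally by linear programming [7]. We know of no proof of the theorem of [2] other than the original one.

Our contribution is a proof that does not retrace the construction. We exhibit a vector at which four of the slack matrices cancel from the largest LMI. What remains is a scalar inequality, and adding it to a second scalar inequality gives invariance. The theorem and its LMIs are due to [2], and the principles behind our argument are also known. Viewing slack variables as multipliers of expressions that vanish on a subspace is the approach of de Oliveira and Skelton [8]. The proof of [6, Theorem 3] uses such a vanishing term for a different invariance LMI. Our use of diagonal multipliers is the elementary direction of the S-procedure, as in [2], [3]. What we add is the substitution that verifies the conditions of [2] in one step, and the reduced LMI to which it leads.

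Sections II and III fix the notation and the problem. Section IV states the theorem and the reduction, Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

All matrices are real. We write $(v_1,\dots,v_r)$ for the column vector obtained by stacking $v_1,\dots,v_r$, and $e_j$ for a standard basis vector. Inequalities between vectors are entrywise, and $*$ marks blocks determined by symmetry. For a symmetric matrix $M$, let $M[v]=v^TMv$, and abbreviate $M[(v_1,\dots,v_r)]$ to $M[v_1,\dots,v_r]$. A bar denotes doubling: $\bar z=(z,z)$ for a vector and $\bar X=\operatorname{blkdiag}(X,X)$ for a matrix.

If $D\succ0$ is diagonal and $\|v\|_\infty\le1$, then

$$
D[v]=\sum_k D_{kk}v_k^2\le \operatorname{tr}D. \tag{1}
$$

This is all that the proof of Theorem 1 requires. The next result is used only for the by-product, Proposition 1.

**Lemma 1 (projection lemma [9]).** Let $f$ be a quadratic form on $\mathbb R^r$, and let $U,V$ be matrices with $r$ columns. There is a matrix $X$ for which $f(v)+2(Uv)^TX(Vv)$ is positive definite if and only if $f$ is positive definite on $\ker U$ and on $\ker V$.

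## III. Problem formulation

The setting is that of [2]. For $i=1,\dots,\nu$, subsystem $i$ has state $x_i\in\mathbb R^{n_i}$, input $u_i\in\mathbb R^{m_i}$ and disturbance $d_i\in\mathbb R^{p_i}$. Its next state is

$$
x_i^+=A_{ii}x_i+\sum_{r\ne i}A_{ir}x_r+B_iu_i+E_id_i .
$$

The admissible states, inputs and disturbances are

$$
\mathcal S_i=\{x_i:H_s^ix_i\le h_s^i\},\qquad
\mathcal U_i=\{u_i:H_u^iu_i\le h_u^i\},\qquad
\mathcal D_i=\{d_i:\|H_d^id_i\|_\infty\le1\},
$$

with $H_d^i$ square and non-singular.

**Problem 1.** Find sets $\mathcal X_i\subset\mathcal S_i$ such that, for each $i$,

$$
\forall x_i\in\mathcal X_i\ \ \exists u_i\in\mathcal U_i\ \ \forall x_r\in\mathcal X_r\ (r\ne i)\ \ \forall d_i\in\mathcal D_i:\qquad x_i^+\in\mathcal X_i .
$$

## IV. Main results

### A. The LMI conditions

Given matrices $Z_i$ with $n_i$ columns, the candidate sets and controllers are

$$
\mathcal X_i=\{x_i:\|Z_iH_x^ix_i\|_\infty\le1\},\qquad u_i=K_ix_i, \tag{2}
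$$

where $H_x^i\in\mathbb R^{n_i\times n_i}$ is non-singular.

Let $A$ be the matrix with blocks $A_{ir}$. Let $B,E,K,Z,H_x,H_s,H_u,H_d$ be the block diagonal matrices, and $x,d,h_s,h_u$ the stacked vectors, formed from their local counterparts. Put $n=\sum_i n_i$ and $p=\sum_i p_i$. Then

$$
\mathcal X:=\prod_i\mathcal X_i=\{x:\|ZH_xx\|_\infty\le1\},\qquad
\mathcal D:=\prod_i\mathcal D_i=\{d:\|H_dd\|_\infty\le1\}.
$$

The design variables are the block diagonal matrices

$$
G=H_x^{-1},\qquad \hat K=KG,\qquad
\Lambda=\operatorname{blkdiag}(\lambda_1I_{n_1},\dots,\lambda_\nu I_{n_\nu})\succ0 .
$$

The indices $j,k,l$ range over the rows of $Z,H_s,H_u$, respectively, and $i(j)$ is the subsystem to which row $j$ of $Z$ belongs. For diagonal matrices $D_x^j,D_d^j$ we abbreviate

$$
\begin{aligned}
z_j&=Z^Te_j, & C&=\operatorname{blkdiag}(AG+B\hat K,\ EH_d^{-1}),\\
\tau_j&=\operatorname{tr}D_x^j+\operatorname{tr}D_d^j,\qquad & Q_j&=\operatorname{blkdiag}(Z^TD_x^jZ,\ D_d^j).
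\end{aligned}
$$

**Theorem 1 (Nilsson and Ozay [2]).** Let $G,\hat K,\Lambda$ be as above. Suppose that for all $j,k,l$ there are diagonal matrices $D_x^j,D_d^j,D_s^k,D_u^l\succ0$, symmetric $2n\times2n$ matrices $P_j,\Gamma_j,\Xi_j$, and $2n\times 2n$ matrices $\Psi_j,\Omega_j^1,\Omega_j^2$ such that

$$
\begin{bmatrix}\Gamma_j&\Psi_j\\ *&\Xi_j\end{bmatrix}\succ0, \tag{3}
$$

$$
M_j:=\begin{bmatrix}
\Xi_j-P_j&\Omega_j^1-\bar G&\Omega_j^2-\bar G&\Psi_j^T\bar z_j\\
*&2\bar\Lambda-\Gamma_j&\bar\Lambda+(\Omega_j^1)^T-\Psi_j&0\\
*&*&\Omega_j^2+(\Omega_j^2)^T-\Xi_j&0\\
*&*&*&\lambda_{i(j)}-\tau_j
\end{bmatrix}\succ0, \tag{4}
$$

$$
N_j:=\begin{bmatrix}Q_j&-\frac12C^T\\ *&P_j\end{bmatrix}\succ0, \tag{5}
$$

$$
\begin{bmatrix}Z^TD_s^kZ&-\frac12G^TH_s^Te_k\\ *&e_k^Th_s-\operatorname{tr}D_s^k\end{bmatrix}\succ0,\qquad
\begin{bmatrix}Z^TD_u^lZ&-\frac12\hat K^TH_u^Te_l\\ *&e_l^Th_u-\operatorname{tr}D_u^l\end{bmatrix}\succ0. \tag{6}
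$$

Then the sets and controllers (2), with $H_x=G^{-1}$ and $K=\hat KH_x$, solve Problem 1.

*Proof.* See Appendix A. ∎

**Remark 1.** These are the hypotheses of [2]. Our (3)–(4) are its (13), and our (5)–(6) are its (19)–(21). We write $P_j$ for the variable called $\Phi_j^{-1}$ there, and $\operatorname{tr}D$ for $\mathbf 1^TD\mathbf 1$. The variable $D_d^j$ is declared diagonal and positive definite in the proof in [2] rather than in the statement.

**Remark 2.** The block structure of $\hat K$ enters only in the last step of Appendix A. Invariance and constraint satisfaction therefore hold for any $\hat K$ satisfying the LMIs, and $K=\hat KH_x$ has the same zero blocks as $\hat K$. This covers the variant in [2] in which controllers measure neighboring states.

### B. Discussion about the slack variables

The proof evaluates (4) only on the subspace of vectors $(a,-t\bar z_j,-a,t)$. The next result shows that restricting to this subspace loses no information about the design variables.

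**Proposition 1.** Fix $j$, and fix $G,\hat K,\Lambda,D_x^j,D_d^j$ of the types in Theorem 1. There exist $P_j,\Gamma_j,\Xi_j,\Psi_j,\Omega_j^1,\Omega_j^2$ satisfying (3)–(5) if and only if

$$
R_j:=\begin{bmatrix}
Q_j&-\frac12C^T&0\\
*&\bar G+\bar G^T&(\bar G+\lambda_{i(j)}I)\bar z_j\\
*&*&\lambda_{i(j)}(1+2\bar z_j^T\bar z_j)-\tau_j
\end{bmatrix}\succ0. \tag{7}
$$

*Proof.* See Appendix B. ∎

Condition (7) is linear in the remaining variables. For each $j$, it replaces three LMIs of orders $4n$, $6n+1$ and $3n+p$ by one of order $3n+p+1$. Together with (6), it certifies exactly the same sets and controllers as Theorem 1. It also shows that every certified design satisfies $G+G^T\succ0$.

## V. Example

The conditions can be checked by hand for the two scalar subsystems

$$
x_i^+=x_i+\tfrac15x_{3-i}+u_i+\tfrac15d_i,\qquad |x_i|\le2,\quad |u_i|\le2,\quad |d_i|\le1,\qquad i=1,2.
$$

Take $Z=G=\Lambda=I_2$, $\hat K=-I_2$ and $D_x^j=D_d^j=\frac1{10}I_2$. Then $Q_j=\frac1{10}I_4$, $CC^T=\frac1{25}I_4$ and $\tau_j=\frac25$. Block elimination in (7) gives the positive pivots

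$$
\tfrac1{10}I_4,\qquad \tfrac{19}{10}I_4,\qquad \tfrac{23}5-\tfrac{80}{19}=\tfrac{37}{95}.
$$

The inequalities (6) hold with $D_s^k=D_u^l=\frac12I_2$. Hence $\mathcal X_i=[-1,1]$ and $u_i=-x_i$ solve Problem 1, in agreement with the direct bound $|x_i^+|\le\frac25$.

## VI. Conclusions

The sufficient conditions of [2] can be verified by substituting explicit vectors into their quadratic forms. The slack variable lemmas explain how the conditions were found, but are not needed to prove them correct. The same substitution yields an equivalent, smaller LMI. We have not measured the effect of this reduction on solver times, and we leave open whether the iterative refinement discussed in [2] admits a similar one.

## Appendix

### A. Proof of Theorem 1

Let $x\in\mathcal X$ and $d\in\mathcal D$, and put

$$
x^+=(A+BK)x+Ed,\qquad y=H_xx,\qquad w=(y,H_dd).
$$

Then $Gy=x$ and $\hat Ky=Kx$, so $Cw=\big((A+BK)x,\ Ed\big)$.

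*Invariance.* Fix $j$, drop it from the notation, and write $\lambda=\lambda_{i(j)}$. Multiplying out (4) gives, for all $a,b,c\in\mathbb R^{2n}$ and $t\in\mathbb R$,

$$
\begin{aligned}
M[a,b,c,t]={}&(\lambda-\tau)t^2-P[a]-\Gamma[b]\\
&+(a+c)^T\big(\Xi(a-c)+2\Omega^1b+2\Omega^2c\big)\\
&+2\big(t\,\bar z^T\Psi a-b^T\Psi c\big)\\
&+2(\bar\Lambda b-\bar G^Ta)^T(b+c).
\end{aligned} \tag{8}
$$

Choose

$$
a=\lambda\bar H_x^T\bar z,\qquad b=\bar z,\qquad c=-a,\qquad t=-1. \tag{9}
$$

The second and third lines of (8) vanish. So does the fourth: $z$ is supported on the coordinates of subsystem $i(j)$, whence $\bar\Lambda\bar z=\lambda\bar z=\bar G^Ta$. Since $M\succ0$, and $\Gamma\succ0$ by (3), the first line yields

$$
\tau+P[a]<\lambda .
$$

By (5), $0\le N[w,a]=Q[w]-a^TCw+P[a]$, and by (1), $Q[w]=D_x[Zy]+D_d[H_dd]\le\tau$. Therefore

$$
\lambda\,e_j^TZH_xx^+=a^TCw\le\tau+P[a]<\lambda .
$$

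This holds for every $j$, and also with $(-x,-d)$ in place of $(x,d)$. Hence $x^+\in\mathcal X$.

*Constraints.* Evaluating the two matrices in (6) at $(y,1)$ and using (1) gives

$$
e_k^T(H_sx-h_s)<D_s^k[Zy]-\operatorname{tr}D_s^k\le0,\qquad
e_l^T(H_uKx-h_u)<D_u^l[Zy]-\operatorname{tr}D_u^l\le0 .
$$

Thus $x\in\prod_i\mathcal S_i$ and $Kx\in\prod_i\mathcal U_i$.

*Separation.* Every $\mathcal X_i$ and $\mathcal D_i$ contains $0$, so these conclusions can be read one subsystem at a time. As $K$ is block diagonal, the input $u_i=K_ix_i$ depends on $x_i$ alone. We obtain $\mathcal X_i\subset\mathcal S_i$, $u_i\in\mathcal U_i$, and $x_i^+\in\mathcal X_i$ for all $x_r\in\mathcal X_r$ and $d_i\in\mathcal D_i$, as Problem 1 requires. ∎

### B. Proof of Proposition 1

We again drop $j$. Let $S$ be the lower right $2\times2$ block submatrix of $R$. Identity (8) gives

$$
M[a,-t\bar z,-a,t]=S[a,t]-P[a]-t^2\,\Gamma[\bar z]. \tag{10}
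$$

*Necessity of (7).* If (3)–(5) hold, then for every non-zero $(w,a,t)$,

$$
R[w,a,t]=N[w,a]+M[a,-t\bar z,-a,t]+t^2\,\Gamma[\bar z]>0 .
$$

*Sufficiency of (7).* Suppose $R\succ0$. We choose the six matrices in four steps.

1. We have $Q\succ0$. With $P_0=\frac14CQ^{-1}C^T\succeq0$, the Schur complement form $S[a,t]-P_0[a]$ is positive definite. Set $P=P_0+\varepsilon I$ and $\Gamma=\varepsilon I$, where $0<\varepsilon<2\min_i\lambda_i$ is small enough that the right side of (10) is positive definite in $(a,t)$. Then (5) holds. For $a,t$ as in (9), that right side equals $\lambda-\tau-P[a]-\Gamma[\bar z]$, so $\lambda>\tau$.

2. By (8), the form $M[a,b,-a,t]$ does not involve $\Xi,\Omega^1,\Omega^2$, and involves $\Psi$ only through $2(b+t\bar z)^T\Psi a$. It is positive definite on $\{b+t\bar z=0\}$ by step 1. On $\{a=0\}$ it equals $(\lambda-\tau)t^2+(2\bar\Lambda-\varepsilon I)[b]$, which is also positive definite. Lemma 1 provides $\Psi$ that makes it positive definite in $(a,b,t)$.

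3. Set $\Xi=\mu I$. Since $\Gamma\succ0$ and $\lambda>\tau$, for large $\mu$ inequality (3) holds and the form
$$
M[a,0,0,t]=(\mu I-P)[a]+2t\,\bar z^T\Psi a+(\lambda-\tau)t^2
$$
is positive definite.

4. The form $M[a,b,c,t]$ involves $\Omega^1,\Omega^2$ only through $2(a+c)^T\begin{bmatrix}\Omega^1&\Omega^2\end{bmatrix}(b,c)$. It is positive definite on $\{a+c=0\}$ by step 2 and on $\{b=c=0\}$ by step 3. Lemma 1 provides $\Omega^1,\Omega^2$ for which (4) holds. ∎
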